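# Iterating the derivation of the Triangle inequalities: the exact worst-case convergence rate for regular Quadratically Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lambert's General Triangle inequalities are obtained by multiplying McCormick inequalities by bound factors and cancelling the cubic terms. We apply this operation to all inequalities of the "Shor plus RLT" relaxation, including the constraints, and repeat it $k$ times. Inequality constraints are written with slack variables, and no polynomial of degree above three is ever formed. If the linear independence constraint qualification holds at the global minimizers, we prove that the error of the resulting bound is $O(1/k^2)$, with a constant that depends on the instance. If it holds at all feasible points, the relaxations approach the convex hull at the same rate. The exponent is optimal, already for a box-constrained problem in five variables, and squares of any fixed degree do not improve it. Under the same qualification, we deduce certificates with error $O(1/k^2)$ for polynomial programs on a box that use semidefinite blocks of fixed size. We also show that the Peña–Vera–Zuluaga hierarchy for standard quadratic programs has worst-case rate exactly $1/k^2$.

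## 1. Introduction

This paper studies the valid inequalities that can be derived from the variable bounds of a Quadratically Constrained Quadratic Program. We write the problem as

$$
(P)\qquad v^*=\min\ \{\,f(x)\ :\ g_r(x)=0\ \ (r=1,\dots,m),\ \ x\in[0,1]^n\,\},
$$

where $f$ and the $g_r$ have degree at most two and the feasible set $F$ is non-empty. Any problem with finite bounds $\ell_i<u_i$ takes this form after two changes. Each inequality constraint receives a slack variable, whose upper bound exceeds every value the slack can reach. All variables are then rescaled.

We call $x\in F$ *regular* if the gradients $\nabla g_r(x)$, restricted to the coordinates with $0<x_i<1$, are linearly independent. This is the linear independence constraint qualification (LICQ) for the original problem. It is automatic when $m=0$. By Sard's theorem, applied to each face of the box, it holds at all feasible points for almost every right-hand side.

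Global solvers replace each product $x_ix_j$ by a variable $Y_{ij}$ and relax the equation $Y=xx^T$. The inequalities of McCormick (1976) and the constraint $Y\succeq xx^T$ give the "Shor plus RLT" relaxation (Anstreicher 2009). Lambert (2020) strengthens it by multiplying McCormick inequalities by linear factors and adding the products so that the cubic terms disappear. This extends the Triangle inequalities of Padberg (1989) to general bounds. Anstreicher and Puges (2025) give further inequalities on three variables. Since the output of Lambert's derivation is again quadratic, it can be used as input. We determine how fast this iteration closes the gap.

The idea of iterating is not new. For binary variables it goes back to Lovász and Schrijver (1991). For continuous variables, Kojima and Tunçel (2000) prove that successive convex relaxations in the space of $x$ converge to the convex hull, and Kojima and Takeda (2001) bound their number of iterations. The inequality generation scheme of Ghaddar, Vera and Anjos (2016) and the cubic bounds of Zamani (2023) are closely related to the operation studied here.

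Sharp rates are known mainly for hierarchies that use polynomials of growing degree $k$. Products of bound factors alone (Sherali and Tuncbilek 1992) give an error of order $1/k$ on the simplex and the box (Bomze and de Klerk 2002, de Klerk and Laurent 2010). For general constraints, Heijmans-Kuryatnikova, Vera and Zuluaga (2026) obtain $O(k^{-1/2})$ for linear hierarchies under regularity assumptions. Sum-of-squares hierarchies are faster: Laurent and Slot (2023) prove $O(k^{-2})$ on the box, and Blomenhofer et al. (2026) prove $O(k^{-4})$ under LICQ and the Archimedean condition. However, their semidefinite blocks grow with $k$. Hierarchies with blocks of fixed size were proposed by Peña, Vera and Zuluaga (2007) and by Lasserre, Toh and Yang (2017). To our knowledge, no worst-case rate better than the $1/k$ inherited from the linear case was known for them, or for derivations that stay in degree three.

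Our contributions are the following. In Section 2 we define the relaxation obtained after $k$ rounds. In Section 3 we interpret a round as a random conditioning step and prove convergence for every instance. In Section 4 we prove the main result, Theorem 1: the error is $O(1/k^2)$ whenever the global minimizers are regular. The minimizers need not be isolated, and neither strict complementarity nor a second-order condition is assumed. In Section 5 we show that the exponent 2 is optimal. Section 6 transfers both results to hierarchies with blocks of fixed size, and Section 7 concludes.

## 2. The iterated Triangle inequalities

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$. The *bound factors* are the polynomials $x_i$ and $1-x_i$. Let $\mathcal D_0\subset\mathcal P_2$ be the convex cone generated by the products of two bound factors, the squares of affine functions, and the polynomials $\pm g_r$. Define recursively

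$$
\mathcal E_k=\Big\{\sum_{i=1}^n\big(x_ip_i+(1-x_i)q_i\big):\ p_i,q_i\in\mathcal D_k\Big\},\qquad \mathcal D_{k+1}=\mathcal E_k\cap\mathcal P_2 .
$$

Then $\mathcal D_k\subseteq\mathcal D_{k+1}$, and $q\ge0$ is valid on $F$ for every $q\in\mathcal D_k$. By induction,

$$
\text{each } q\in\mathcal D_k \text{ is a sum of products of } k \text{ bound factors and one generator of } \mathcal D_0. \tag{1}
$$

We identify a point $(x,Y)$ with the linear functional $L$ on $\mathcal P_2$ that sends $1$, $x_i$, $x_ix_j$ to $1$, $x_i$, $Y_{ij}$. The $k$-th relaxation and its value are

$$
\mathcal K_k=\{L:\ L(1)=1,\ L\ge0\text{ on }\mathcal D_k\},\qquad v_k=\min_{L\in\mathcal K_k}L(f).
$$

These sets are compact and nested, and they contain $\mathcal H=\operatorname{conv}\{(x,xx^T):x\in F\}$. The set $\mathcal K_0$ is the "Shor plus RLT" relaxation.

In the original variables, where Lambert assumes $\ell\ge0$, her first General Triangle inequality reads

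$$
(u_i-x_i)(u_j-x_j)(u_l-x_l)+x_i(x_j-\ell_j)(x_l-\ell_l)\ge0 .
$$

The other eleven have the same form. As $x_i$ is a non-negative combination of $x_i-\ell_i$ and $u_i-x_i$, all twelve lie in $\mathcal D_1$. Hence $v_1$ is at least the "Shor plus RLT plus Triangle" bound.

**Proposition 1.** *(i) If $t<v_k$, then $f-t\in\mathcal D_k$. (ii) Every $L\in\mathcal K_{k+1}$ extends to a linear functional on $\mathcal P_3$ that is non-negative on $\mathcal E_k$.*

*Proof.* The ordered products of $j$ bound factors span $\mathcal P_j$, and their sum is $n^j$. So $1$ is an interior point of $\mathcal D_k$ in $\mathcal P_2$, and of $\mathcal E_k$ in $\mathcal P_3$. By the bipolar theorem, $f-v_k$ lies in the closure of $\mathcal D_k$. Adding the interior point $v_k-t$ gives (i). For (ii) we use Krein's extension theorem: if a subspace meets the interior of a convex cone, a functional that is non-negative on their intersection extends to one that is non-negative on the cone. □

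Whenever $L\in\mathcal K_{k+1}$, we fix such an extension and still call it $L$. It satisfies $L(ag_r)=0$ for every affine $a$. Moreover, the forms $(p,q)\mapsto L(pq)$, $L(x_ipq)$ and $L((1-x_i)pq)$ are positive semidefinite on affine functions, so the Cauchy–Schwarz inequality applies to them.

## 3. Reducing the variances by conditioning

We view $L$ as the moments of a fictitious distribution and condition it on random bits, in the spirit of Barak, Raghavendra and Steurer (2011).

Let $L\in\mathcal K_{k+1}$ have mean $\mu=L(x)$. A *step on coordinate $i$* draws $B\in\{0,1\}$ with $\Pr(B=1)=\mu_i$ and moves to the functional on $\mathcal P_2$ given by

$$
L'(q)=\frac{L(x_iq)}{\mu_i}\ \text{ if }B=1,\qquad L'(q)=\frac{L((1-x_i)q)}{1-\mu_i}\ \text{ if }B=0 .
$$

Then $L'\in\mathcal K_k$. If $\mu_i=0$, the functional $L(x_i\,\cdot)$ is non-negative on $\mathcal D_k$ and vanishes at the interior point $1$, so it is zero. The case $\mu_i=1$ is symmetric. With $\xi=B-\mu_i$, we therefore have in all cases, for $q\in\mathcal P_2$,

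$$
\mathbb E\,L'(q)=L(q),\qquad \mathbb E\,\xi L'(q)=L((x_i-\mu_i)q),\qquad \mathbb E\,\xi^2L'(q)=L(\omega_iq), \tag{2}
$$

where $\omega_i=\mu_i(1-\mu_i)+(1-2\mu_i)(x_i-\mu_i)$.

A *strategy* decides at each point either to stop or to make a step on some coordinate. If it starts from $L\in\mathcal K_j$ and makes at most $T\le j$ steps, its final point lies in $\mathcal K_{j-T}$ and has expectation $L$.

We measure the spread of coordinate $i$ by the concave function

$$
\psi_i(L)=\sqrt{L(x_i^2)}+\sqrt{L((1-x_i)^2)}-1\in[0,1].
$$

Since $0\le\sqrt{L(x_i^2)}-\mu_i\le\psi_i$, and likewise for $1-x_i$, we have

$$
L\big((x_i-\mu_i)^2\big)\le\psi_i\,\big(2\min(\mu_i,1-\mu_i)+\psi_i\big)\le2\psi_i . \tag{3}
$$

**Proposition 2.** *Start from a point of $\mathcal K_{nN}$ and make $N$ steps on each coordinate. The final point satisfies $\mathbb E\sum_i\psi_i\le4n/N$.*

*Proof.* We first show that a step on $i$ gives $\mathbb E\,\psi_i(L')\le\psi_i(L)-\psi_i(L)^2/4$. If $\mu_i\in\{0,1\}$, both sides vanish. Otherwise put $a=L(x_i^2)\ge\mu_i^2$ and $\pi=L(x_i^3)/a\in[0,1]$. Then

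$$
\mathbb E\sqrt{L'(x_i^2)}=\sqrt a\,\Big(\sqrt{\mu_i\pi}+\sqrt{(1-\mu_i)(1-\pi)}\Big)\le\sqrt a\,\Big(1-\tfrac12(\sqrt\pi-\sqrt{\mu_i})^2\Big).
$$

Cauchy–Schwarz for $L(x_i\,\cdot)$ gives $a^2\le\mu_iL(x_i^3)$, so $\pi\ge a/\mu_i\ge\mu_i$. Hence

$$
\mathbb E\sqrt{L'(x_i^2)}\le\sqrt a-\frac{\sqrt a}{2\mu_i}(\sqrt a-\mu_i)^2\le\sqrt a-\tfrac12(\sqrt a-\mu_i)^2 .
$$

We add the same bound for $1-x_i$ and use $\alpha^2+\beta^2\ge(\alpha+\beta)^2/2$. This proves the claim.

By Jensen's inequality, $e=\mathbb E\,\psi_i$ falls to at most $e-e^2/4$ at each step on $i$. So $1/e$ rises by at least $1/4$, unless $e$ reaches zero. By concavity, steps on other coordinates do not increase $e$. Thus $e\le4/N$ at the end. □

**Proposition 3.** *For every instance there is $\alpha\in(0,1]$ such that the Hausdorff distance from $\mathcal K_k$ to $\mathcal H$ is $O(k^{-\alpha})$.*

*Proof.* The Łojasiewicz inequality (Bochnak, Coste and Roy 1998, Corollary 2.6.7) gives $\operatorname{dist}(x,F)\le c\,|g(x)|^\alpha$ on the box, for some $c$ and $\alpha\in(0,1]$. Apply Proposition 2 to $L\in\mathcal K_k$ with $N=\lfloor k/n\rfloor$. Let the final point $L'$ have mean $\mu'$ and total variance $V$. By (3), $\mathbb E\,V=O(1/k)$.

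The covariance of $L'$ is positive semidefinite, so $L'$ is within $O(V)$ of evaluation at $\mu'$. Since $L'(g_r)=0$, we get $|g(\mu')|=O(V)$. Hence $L'$ is within $O(V^\alpha)$ of $\mathcal H$. Taking expectations and using Jensen's inequality concludes the proof. □

This argument cannot give more than $O(1/k)$. To go further we must control the third moments, which the extension may choose afresh after each step. We show that large third moments make a bounded potential increase. The potential is a trace of a resolvent, like the barrier of Batson, Spielman and Srivastava (2012).

Let $z$ be an invertible affine function of $x$. Put $\zeta=z-L(z)$ and $\Sigma=L(\zeta\zeta^T)$. For $W\succ0$ define

$$
\Phi_W(L)=\operatorname{tr}\,\big(\mathrm{Id}+W^{1/2}\Sigma W^{1/2}\big)^{-1}\in[0,n].
$$

**Proposition 4.** *For a step on $i$, the number $\delta=\mathbb E\,\Phi_W(L')-\Phi_W(L)$ is non-negative. For all $a,b\in\mathbb R^n$,*

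$$
L\big((x_i-\mu_i)(a^T\zeta)(b^T\zeta)\big)^2\le\delta\,\big(1+\langle W,\Sigma\rangle\big)^2\,(a^TW^{-1}a)\,\Big[L\big(\omega_i(b^T\zeta)^2\big)+\mu_i(1-\mu_i)\,b^TW^{-1}b\Big].
$$

*Proof.* Replacing $z$ by $W^{1/2}z$, we may assume $W=\mathrm{Id}$. For $v\in\mathbb R^n$, the function

$$
\varphi_v(L)=v^T(\mathrm{Id}+\Sigma)^{-1}v=\max_{\theta,c}\Big\{2v^T\theta-|\theta|^2-L\big((\theta^Tz-c)^2\big)\Big\}
$$

is convex in $L$, so $\mathbb E\,\varphi_v(L')\ge\varphi_v(L)$. Summing over an orthonormal basis that contains $v/|v|$ gives $\delta\ge0$ and $\mathbb E\,\varphi_v(L')-\varphi_v(L)\le\delta|v|^2$.

Take $v=(\mathrm{Id}+\Sigma)a$. The maximum for $L$ is then attained at the affine function $a^T\zeta$. For $L'$ we use the candidate $(a+t\xi b)^T\zeta$, with $t\in\mathbb R$. By (2) and $\mathbb E\,\xi=0$,

$$
\delta|v|^2\ge-2t\,L\big((x_i-\mu_i)(a^T\zeta)(b^T\zeta)\big)-t^2\Big[L\big(\omega_i(b^T\zeta)^2\big)+\mu_i(1-\mu_i)|b|^2\Big].
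$$

The bracket is non-negative by (2). Optimizing over $t$ and using $|v|\le(1+\operatorname{tr}\Sigma)|a|$ gives the result. □

## 4. Bounding the error of the $k$-th relaxation

We first replace the objective by a cubic that is non-negative up to a quartic error. The construction is a local version of the exact penalty function of Fletcher (1973).

**Proposition 5.** *Suppose that all global minimizers are regular. There is $\Lambda_0$ such that, for every $y\in[0,1]^n$, some polynomial*

$$
P_y=f-v^*+\sum_r a_rg_r\qquad(a_r\text{ affine})
$$

*has coefficients bounded by $\Lambda_0$ and satisfies $P_y(x)\ge-\Lambda_0|x-y|^4$ on $[0,1]^n$. If all of $F$ is regular, one $\Lambda_0$ works for all $f$ with coefficients in $[-1,1]$.*

*Proof.* We construct a smooth map $\lambda$ with $f-v^*\ge\lambda^Tg$ on the box. By a finite partition of unity, it suffices to do so near each point $\bar x$ of the box.

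- If $g(\bar x)\ne0$, take $\lambda=-c\,g(\bar x)$ with $c$ large.
- If $\bar x\in F$ is not regular, then $f(\bar x)>v^*$, and we take $\lambda=0$.
- If $\bar x\in F$ is regular, choose $m$ coordinates that lie strictly between their bounds and on which the Jacobian of $g$ is non-singular. Let $x'$ denote the other coordinates. Then $(x',g(x))$ is a smooth coordinate system near $\bar x$. Let $\pi(x)$ be the point with coordinates $(x',0)$. For $x$ in the box and near $\bar x$, we have $\pi(x)\in F$, so $f(\pi(x))\ge v^*$. Hadamard's lemma gives $f(x)-f(\pi(x))=\lambda(x)^Tg(x)$, with $\lambda$ smooth and linear in $f$.

If all of $F$ is regular, the second case does not occur. The neighbourhoods and the bounds on $\lambda$ and its derivatives are then uniform in $f$.

Let $\lambda_y$ and $g_y$ be the first-order Taylor polynomials of $\lambda$ and $g$ at $y$, and set $P_y=f-v^*+(g_y-\lambda_y)^Tg$. On the box, for some constant $c$,

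$$
P_y\ge|g|^2+(\lambda-\lambda_y+g_y-g)^Tg\ge|g|^2-c|x-y|^2|g|\ge-\tfrac{c^2}{4}|x-y|^4.\qquad\square
$$

The next proposition says that the quadratic part of such a cubic controls its cubic part. Estimates of this kind underlie the inequality of Fefferman and Phong (1978); see also Cartis and Zhu (2026) on quartically regularized cubics. We need a version on boxes with very unequal sides.

**Proposition 6.** *Let $\Lambda,\rho\ge1$ and $R_1,\dots,R_n\ge\rho$. Let $p=p_0+p_1+p_2+p_3$, with $p_j$ homogeneous of degree $j$ in $t\in\mathbb R^n$, satisfy:*

*(a) $p(t)\ge-\Lambda|t|^4$ on $D=\{t:|t_i|\le R_i\text{ for all }i\}$;*

*(b) in absolute value, the coefficient of $t_i^2$ is at most $\Lambda R_i^2$, and that of each cubic monomial containing $t_i$ is at most $\Lambda R_i$.*

*Put $\sigma=2(p_0+\Lambda\rho^4)/\rho^2$ and $S(t)=p_2(t)+\sigma|t|^2$. Then $S(t)\ge|t|^2$. In orthonormal coordinates with $S=\sum_as_au_a^2$, the coefficient of $u_au_bu_c$ in $p_3$ is $O\big(\max(s_a,s_b,s_c)^{1/2}\big)$. The implied constant depends only on $n$, $\Lambda$ and $\rho$.*

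*Proof.* By (a), $p_0\ge0$. Applying (a) to $\pm t$ gives

$$
|p_1(t)+p_3(t)|\le p_0+p_2(t)+\Lambda|t|^4\qquad(t\in D).
$$

On the sphere $|t|=\rho$ this yields $p_2(t)\ge-\frac\sigma2|t|^2$. By homogeneity, $S(t)\ge\frac\sigma2|t|^2\ge|t|^2$ everywhere. Using the displayed inequality at $t$ and at $t/2$ eliminates $p_1$:

$$
|p_3(t)|\le4p_0+2S(t)+2\Lambda|t|^4\qquad(t\in D). \tag{4}
$$

Now let $t$ be any vector with $|t|\ge1$. Write $t=t'+t''$, where $t''$ keeps the coordinates with $R_i<|t|$. Then $t'\in D$. By (b), $|p_3(t)-p_3(t')|=O(|t|^4)$. By (b) and the positivity of $S$,

$$
S(t'')\le n\big(\Lambda|t|^2+\sigma\big)|t|^2\le n\Lambda|t|^4+2nS(t).
$$

Also $S(t')\le2S(t)+2S(t'')$ and $p_0\le\rho^2S(t)$. So (4), applied to $t'$, gives $|p_3(t)|=O(S(t)+|t|^4)$.

For a unit vector $e$, the choice $t=\sqrt{S(e)}\,e$ now gives $|p_3(e)|=O(\sqrt{S(e)})$. On the span of the axes $a,b,c$ we have $S(e)\le\max(s_a,s_b,s_c)$. The result follows, since the coefficients of a cubic form in at most three variables are bounded by a constant times its maximum on the unit sphere. □

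We can now prove the key step. Once the spreads are at most $h$, a further $O(1/h)$ steps usually lead to a point whose error is $O(h^2)$.

**Proposition 7.** *Suppose that all global minimizers are regular. There are $C_1,C_2,h_0>0$, depending only on $n$ and $\Lambda_0$, with the following property. Let $0<h\le h_0$ and $j\ge C_1/h$, and let $L_0\in\mathcal K_j$ satisfy $\psi_i(L_0)\le h$ for all $i$. Then some strategy with at most $C_1/h$ steps ends, with probability at least $9/10$, at a point $L$ with $L(f)\ge v^*-C_2h^2$.*

*Proof.* All implied constants depend only on $n$ and $\Lambda_0$. We take $h_0\le1$.

**(i) Scales.** Let $y=L_0(x)$ and $P=P_y$. Replacing some $x_i$ by $1-x_i$, we may assume $y_i\le1/2$. Put

$$
w_i=\sqrt{h(2y_i+h)},\qquad z_i=\frac{x_i-y_i}{w_i},\qquad\rho=20n .
$$

Then $h\le w_i\le\min(y_i+h,\sqrt{2h})$. By (3), $L_0(|z|^2)\le n$.

Call a point $L$ *central* if $L(|z|^2)\le\rho$. By Markov's inequality, any strategy ends at a central point with probability at least $19/20$. The mean $\mu$ of a central point satisfies

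$$
|\mu_i-y_i|\le\sqrt\rho\,w_i,\qquad \mu_i\le(\sqrt\rho+1)(y_i+h)\le(\sqrt\rho+1)\,w_i^2/h . \tag{5}
$$

**(ii) A local cubic model.** Let $J=\{j:y_j\ge12\rho^2h\}$ and let $I$ be its complement. For $j\in J$ we have $w_j^2\le3hy_j$, hence $w_j\le y_j/(2\rho)$.

Define $y^\circ$ as follows: $y^\circ_I=0$, and $y^\circ_J$ minimizes $P(0,x_J)$ over

$$
\Omega=\prod_{j\in J}\big[y_j-\sqrt\rho\,w_j,\ y_j+\sqrt\rho\,w_j\big].
$$

With $\kappa=(\sqrt\rho+1)(12\rho^2+1)$, substitute

$$
x_j=y_j^\circ+w_jt_j\quad(j\in J),\qquad x_i=\kappa h\,t_i^2\quad(i\in I).
$$

Set $R_j=y_j/(2w_j)$ for $j\in J$, and $R_i=(\kappa h)^{-1/2}$ for $i\in I$. For $h_0$ small, all these radii are at least $\rho$, and all are $O(h^{-1/2})$. Moreover $w_j/h\le6R_j$ for $j\in J$.

Since $|y_j^\circ-y_j|\le y_j/2$, the substitution maps the set $D$ of Proposition 6 into $[0,1]^n$. On $D$ we have $|x-y|^2=O(h(1+|t|^2))$.

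Expand $h^{-2}P$ in $t$, and split it into its part $\hat p$ of degree at most three and a remainder $q$. With $i,i',i''\in I$ and $j,j'\in J$, the monomials of $q$ are

$$
t_i^2t_{i'}^2,\qquad t_i^2t_jt_{j'},\qquad t_i^2t_{i'}^2t_j,\qquad t_i^2t_{i'}^2t_{i''}^2 .
$$

Their coefficients are $O(1)$, $O(1)$, $O(\sqrt h)$ and $O(h)$, respectively. So $q=O(|t|^4)$ on $D$, and Proposition 5 gives $\hat p\ge-O(1+|t|^4)$ on $D$.

The coefficients of $\hat p$ satisfy the following bounds.

- That of $t_j^2$ is $O(w_j^2/h^2)=O(R_j^2)$, and that of $t_i^2$ is $O(1/h)=O(R_i^2)$.
- That of $t_jt_{j'}t_{j''}$, with all indices in $J$, is $O(w_jw_{j'}w_{j''}/h^2)=O(R_j)$.
- That of $t_i^2t_j$ is $O(w_j/h)$, which is both $O(R_j)$ and $O(R_i)$.

Hence $p=\hat p+\Lambda$ satisfies Proposition 6 for some $\Lambda=O(1)$. As $p$ is even in each $t_i$ with $i\in I$, the form $S$ splits as

$$
S=S_J(t_J)+\sum_{i\in I}s_it_i^2,\qquad S_J=\sum_as_au_a^2,
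$$

where the $u_a$ are orthonormal coordinates on $\mathbb R^J$. The part $p_3$ is a combination of monomials $u_au_bu_c$ and $t_i^2u_a$. All these expressions are polynomials of degree at most three in $x$, so we may apply $L$ to them.

**(iii) The strategy.** Let $W\succeq\mathrm{Id}$ be the matrix of the form $S_J(z_J)+|z_I|^2$. Put $\Phi=\Phi_{\mathrm{Id}}+\Phi_W$, in the coordinates $z$. Let $\eta\in(0,1]$ be a constant, fixed at the end; no implied constant depends on it.

Call a point *stable* if no step increases the expectation of $\Phi$ by more than $\eta h$. The strategy stops at the first stable point. At any other point it makes a step that increases the expectation by more than $\eta h$. It also stops after $T=\lceil40n/(\eta h)\rceil$ steps, and we set $C_1=41n/\eta$.

As $0\le\Phi\le2n$, the expected number of steps is at most $2n/(\eta h)$. So all $T$ steps are used with probability at most $1/20$. With probability at least $9/10$, the strategy therefore ends at a point $L\in\mathcal K_1$ that is stable and central. We fix such an $L$ and put

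$$
E=L(S)=\sum_as_aL(u_a^2)+\sum_{i\in I}s_iL(t_i^2).
$$

All terms of this sum are non-negative.

**(iv) Third moments.** Apply Proposition 4 with $W'\in\{\mathrm{Id},W\}$ and a unit vector $b$. For every coordinate $l$ we have $x_l-\mu_l=w_l\zeta_l$ and $w_l\le w_l^2/h$. Using (5) and dividing by $w_l^2$, we get

$$
L\big(\zeta_l(a^T\zeta)(b^T\zeta)\big)^2\le\eta\,\big(1+\langle W',\Sigma\rangle\big)^2\,(a^TW'^{-1}a)\,\Big[O(1)+\big|L\big(\zeta_l(b^T\zeta)^2\big)\big|\Big]. \tag{6}
$$

Take first $W'=\mathrm{Id}$ and $a=b$. Since $\operatorname{tr}\Sigma\le\rho$, we obtain $L(\zeta_l(b^T\zeta)^2)=O(1)$. By polarization and centrality,

$$
L\text{ is }O(1)\text{ on every monomial of degree at most three in }z. \tag{7}
$$

Take next $W'=W$, with $a$ the unit eigenvector that corresponds to $u_a$. Write $\tilde u_a=u_a-L(u_a)$. Since $\langle W,\Sigma\rangle\le E+\rho$, (6) and (7) give

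$$
\sqrt{s_a}\,\big|L(\tilde u_a\tilde u_b\tilde u_c)\big|=O\big(\sqrt\eta\,(1+E)\big). \tag{8}
$$

**(v) Evaluating the model.** The $u_a$, and the $t_i^2$ with $i\in I$, are affine functions of $z$ with coefficients $O(1)$. So (7) gives $L(q)=O(1)$. It remains to bound $L(p_1)$, $L(p_2)$ and $L(p_3)$.

By (5), $\mu_J\in\Omega$. First-order optimality of $y_J^\circ$ then gives $L(p_1)\ge0$.

By (5) again, $L(t_i^2)\le1$ for $i\in I$. For $j\in J$ we have $L(t_j^2)\le2L(z_j^2)+2\rho$. Hence $L(|t|^2)\le5n\rho=\rho^2/4$, and

$$
L(p_2)=E-\sigma L(|t|^2)\ge E-\tfrac12(p_0+\Lambda\rho^4).
$$

Consider a monomial $u_au_bu_c$ of $p_3$, with $s_a$ the largest of the three eigenvalues. By Proposition 6, its coefficient is $O(\sqrt{s_a})$. Expanding around the mean and using Cauchy–Schwarz gives

$$
L(u_au_bu_c)=L(\tilde u_a\tilde u_b\tilde u_c)+O\Big(\sqrt{L(u_a^2)}\Big).
$$

By (8), this monomial contributes $O\big(\sqrt\eta\,(1+E)+\sqrt E\big)$ to $L(p_3)$.

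A monomial $t_i^2u_a$ has coefficient $O(\max(s_i,s_a)^{1/2})$. Cauchy–Schwarz for $L$ and for $L(x_i\,\cdot)$ gives

$$
L(t_i^2u_a)^2\le L(t_i^4)\,L(u_a^2),\qquad L(t_i^2u_a)^2\le L(t_i^2)\,L(t_i^2u_a^2).
$$

By (7), $L(t_i^4)$ and $L(t_i^2u_a^2)$ are $O(1)$. We use the first inequality if $s_a\ge s_i$ and the second otherwise. In both cases the contribution is $O(\sqrt E)$.

Finally, $L(P)=L(f)-v^*$ and $p_0\ge0$. Collecting the estimates,

$$
h^{-2}\big(L(f)-v^*\big)\ge E-O\big(\sqrt\eta\,E\big)-O\big(\sqrt E\big)-O(1).
$$

We choose $\eta$ so that the second term is at most $E/2$ in absolute value. The right-hand side is then bounded below by a constant $-C_2$. □

**Theorem 1.** *If all global minimizers of $(P)$ are regular, there is a constant $C$, depending on the instance, such that*

$$
0\le v^*-v_k\le C/k^2\qquad\text{for all }k\ge1 .
$$

*If all points of $F$ are regular, the Hausdorff distance from $\mathcal K_k$ to $\mathcal H$ is $O(1/k^2)$.*

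*Proof.* The numbers $\varepsilon_k=v^*-v_k$ are non-negative and non-increasing. Put $C_3=81n^2+C_1$, and for $k\ge C_3/h_0$ let $h=C_3/k$.

Start from any $L\in\mathcal K_{2k}$ and make $\lceil80n/h\rceil$ steps on each coordinate. By Proposition 2 and Markov's inequality, all $\psi_i$ are then at most $h$ with probability at least $19/20$. In that case we continue with the strategy of Proposition 7. Otherwise we stop.

At most $C_3/h=k$ steps are made. So the final point $L'$ lies in $\mathcal K_k$, and $L'(f)\ge v^*-\varepsilon_k$ always. With probability at least $17/20$ we also have $L'(f)\ge v^*-C_2h^2$. Since $\mathbb E\,L'(f)=L(f)$, it follows that

$$
\varepsilon_{2k}\le\tfrac3{20}\,\varepsilon_k+C_2C_3^2/k^2 .
$$

Thus $a_k=k^2\varepsilon_k$ satisfies $a_{2k}\le\frac35a_k+4C_2C_3^2$. It is therefore bounded along a doubling sequence. By monotonicity of $\varepsilon_k$, it is bounded for all $k$.

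If all of $F$ is regular, Proposition 5 makes $C$ uniform over objectives of norm at most one. The Hausdorff distance between the nested convex sets $\mathcal H\subseteq\mathcal K_k$ is the maximum of $v^*-v_k$ over these objectives. □

## 5. An instance that attains the rate

With indices taken modulo 5, let

$$
f_H(x)=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1}+\frac1{10}\sum_{i=1}^5x_i^2 .
$$

The first two terms are the Horn form, which is non-negative on $\mathbb R^5_+$ (Hall and Newman 1963). So $f_H$ has minimum $0$ on $[0,1]^5$, attained only at the origin. There are no constraints $g_r$, so every point is regular.

**Theorem 2.** *For every $d\ge1$ there is $c_d>0$ with the following property. For every $k\ge1$, some linear functional $L$ on $\mathbb R[x_1,\dots,x_5]$ satisfies*

$$
L(1)=1,\qquad L(f_H)\le-c_d/k^2,\qquad L(\Pi p^2)\ge0
$$

*whenever $\deg p\le d$ and $\Pi$ is a product of at most $k$ factors of the form $x_i$ or $1-\sum_{j\in U}x_j$, with $U\subseteq\{1,\dots,5\}$. In particular, $v^*-v_k\ge c_1/(k+2)^2$ for the minimization of $f_H$ on $[0,1]^5$.*

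*Proof.* Let $X=\frac74\mathrm{Id}+A$, where $A$ is the adjacency matrix of the 5-cycle. The entries of $X$ are non-negative. The least eigenvalue of $A$ is $-(1+\sqrt5)/2$, so $X\succ0$. For polynomials in $z\in\mathbb R^5$ define

$$
\Gamma(q)=A_0\,q(0)+A_1\sum_i\partial_iq(0)+\frac12\sum_{i,j}X_{ij}\,\partial_i\partial_jq(0)+\nu\int_{[0,1]^5}q(z)\,dz .
$$

On $f_H(z)$, the first three terms give $\frac{11}{10}\cdot\frac{35}4-10=-\frac38$. Fix $\nu>0$ so that $\Gamma(f_H)\le-\frac14$.

Substitute $x=z/(10k)$. Up to a positive factor, $\Pi p^2$ becomes $q=z^\alpha e(z)p(z)^2$ for a new $p$ of degree at most $d$. Here $e(0)=1$, $\frac12\le e\le1$ on $[0,1]^5$, and the first and second derivatives of $e$ at $0$ are at most 1 in absolute value.

Let $\|p\|$ be the Euclidean norm of the coefficients of $p$. For $|\alpha|\le1$, equivalence of norms shows that the last term of $\Gamma(q)$ is at least $\gamma\|p\|^2$, with $\gamma>0$ depending only on $d$. With an absolute constant $c$, there are four cases.

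- If $|\alpha|\ge3$, only the integral remains, and it is non-negative.
- If $z^\alpha=z_iz_j$, then $\Gamma(q)\ge X_{ij}\,p(0)^2\ge0$.
- If $|\alpha|=1$, then $\Gamma(q)\ge A_1p(0)^2-c|p(0)|\,\|p\|+\gamma\|p\|^2$. This is non-negative for $A_1=c^2/(4\gamma)$.
- If $\alpha=0$, then $\Gamma(q)\ge A_0p(0)^2-c(1+A_1)|p(0)|\,\|p\|+\nabla p(0)^TX\nabla p(0)+\gamma\|p\|^2$. This is non-negative for $A_0=c^2(1+A_1)^2/(4\gamma)$.

These choices do not depend on $k$. The functional $L(q)=\Gamma\big(q(z/(10k))\big)/\Gamma(1)$ has the required properties, with $c_d=1/(400\,\Gamma(1))$. By (1), the functional built for $d=1$ and $k+2$ factors restricts to a point of $\mathcal K_k$. This proves the last claim. □

The squares in $\mathcal D_0$ are essential to Theorem 1, as a classical example shows. Let $n=1$, $m=0$, and let $N\ge k+2$ be even. Draw without replacement from an urn with $N/2$ balls of each of two colours. Define $L(x^a(1-x)^b)$, for $a+b\le N$, as the probability of a given sequence with $a$ balls of the first colour and $b$ of the second. Then $L$ is a linear functional that is non-negative on products of at most $N$ bound factors, and

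$$
L\big((x-\tfrac12)^2\big)=-\frac1{4(N-1)} .
$$

So iterating from the McCormick inequalities alone leaves an error of order at least $1/k$.

## 6. Certificates with semidefinite blocks of fixed size

The results extend to polynomials of any degree, with regularity defined in the same way.

**Corollary 1.** *Let $f,g_1,\dots,g_m$ have degree at most $2d$. Suppose that $F=\{x\in[0,1]^n:g(x)=0\}$ is non-empty and that all minimizers of $f$ on $F$ are regular. There is $C$ such that, for all large $k$,*

$$
f-v^*+\frac C{k^2}=\sum_{|\alpha|+|\beta|\le k}x^\alpha(1-x)^\beta\,\sigma_{\alpha\beta}+\sum_rq_rg_r ,
$$

*where $\deg q_r\le k$ and each $\sigma_{\alpha\beta}$ is a sum of squares of degree at most $2d$. For no fixed $d$ can the exponent 2 be increased.*

*Proof.* For $d=1$, combine Theorem 1, Proposition 1(i) and (1).

For $d>1$, introduce a variable $X_\gamma\in[-1,2]$ for each monomial $x^\gamma$ of degree between 2 and $d$. Define it by one equation $X_\gamma=x_iX_{\gamma-e_i}$, where $X_{e_j}$ stands for $x_j$. Then $f$ and the $g_r$ become quadratic. The new variables are never at their bounds, and the Jacobian of the new equations with respect to them is unit triangular. So the minimizers remain regular.

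Apply the case $d=1$ to the rescaled problem and substitute $X_\gamma=x^\gamma$. The new equations vanish, and affine squares become squares of degree at most $2d$. Both $1+x^\gamma$ and $2-x^\gamma$ are non-negative combinations of products of at most $d$ bound factors, because $1-x^\gamma$ telescopes. The number of factors and the degrees of the $q_r$ thus grow by a factor of at most $d$, which only changes $C$.

The last claim is Theorem 2. □

The blocks in this certificate have order $\binom{n+d}d$ for every $k$. Theorem 2 shows that a faster rate requires squares of unbounded degree, such as those used by Blomenhofer et al. (2026).

Our second application concerns the cones of Peña, Vera and Zuluaga (2007). A symmetric matrix $M$ belongs to $\mathcal Q^{(k)}$ if

$$
\Big(\sum_ix_i\Big)^kx^TMx=\sum_{|\beta|=k}x^\beta\,x^T(S_\beta+N_\beta)x
$$

with each $S_\beta\succeq0$ and each $N_\beta$ entrywise non-negative.

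**Corollary 2.** *For every symmetric $Q$,*

$$
0\le\min\Big\{x^TQx:\ x\ge0,\ \sum_ix_i=1\Big\}-\sup\big\{t:\ Q-t\,\mathbf 1\mathbf 1^T\in\mathcal Q^{(k)}\big\}=O(1/k^2).
$$

*For some $Q$ of order 6, this difference is $\Omega(1/k^2)$.*

*Proof.* Use the box $[0,2]^n$ and the constraint $\sum_ix_i=1$. All feasible points are regular. Theorem 1, Proposition 1(i) and (1) represent $x^TQx-v^*+O(1/k^2)$ on the hyperplane $\sum_ix_i=1$.

Homogenize this representation to degree $k+2$ with the form $\sum_ix_i$. The bound factors become $x_i$ and $2\sum_jx_j-x_i$, which have non-negative coefficients. Affine squares become squares of linear forms. This is a certificate of membership in $\mathcal Q^{(k)}$.

For the lower bound, let $x^TQx=f_H(x_1,\dots,x_5)$. In any certificate, substitute $x_6=1-\sum_{i\le5}x_i$ and apply the functional of Theorem 2 with $d=1$ and $k+2$ factors. This gives $t\le-c_1/(k+2)^2$, while the minimum is $0$. □

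## 7. Conclusion

The derivation that produces the General Triangle inequalities, applied to the whole "Shor plus RLT" relaxation and repeated, converges to the convex hull of every instance of $(P)$. When the global minimizers are regular, the error after $k$ rounds is $O(1/k^2)$, and this exponent is optimal. Although each round forgets its cubic terms, the iteration has the same worst-case exponent as the hierarchy that keeps all products of $k$ bound factors and multiplies them by sums of squares of any fixed degree.

These results bound the number of rounds and not the running time. A direct description of $\mathcal K_k$ has $(2n)^k$ semidefinite blocks of order $n+1$. We have not optimized the dependence of the constant on $n$, and we report no computations. How to select a small useful subset of the inequalities of $\mathcal D_k$, as Lambert does for the Triangle inequalities, remains open.
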